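\documentclass[12pt,a4paper,fleqn]{article}
\usepackage{a4wide,amsfonts,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ud}{\mathcal{U}_d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\qed}{\nopagebreak\hspace*{\fill}{\vrule width6pt height6pt depth0pt}\par}

\begin{document}

\begin{center}
{\Large\bf Polynomials of bounded degree in independent unimodal random variables converge in total variation whenever they converge in law to an atomless limit}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract}:
We study polynomials of degree at most $d$ in independent unimodal random variables. The number of variables and their laws are arbitrary, and no moment is assumed. We prove that $(i)$ every limit in law of such polynomials is absolutely continuous apart from at most one atom, and $(ii)$ when there is no atom, the convergence holds in total variation. For $d\geq2$ we also show that every such polynomial $F$ satisfies $d_{TV}(F,F+h)\leq C_d\,d_{Kol}(F,F+h)^{1/d}$. Finally, for independent copies of a Gamma or Beta variable with any fixed positive parameters, we find the critical exponent in the dimension-free Carbery-Wright inequality. The proofs combine an inequality of Kosov on the cube with a higher-order version of Marton's coupling inequality and a tensorization of negative moments.

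\medskip
\noindent{\bf 2020 Mathematics Subject Classification:} 60F05, 60E15, 60E05.
}

\section{Introduction and main results}

We compare the laws of two real random variables by means of the Fortet-Mourier distance
\[
d_{FM}(F,G)=\sup\big\{|E[\varphi(F)]-E[\varphi(G)]|:\ \|\varphi\|_\infty\leq1,\ \varphi\text{ is $1$-Lipschitz}\big\},
\]
the Kolmogorov distance
\[
d_{Kol}(F,G)=\sup_{x\in\R}|P(F\leq x)-P(G\leq x)|,
\]
and the total variation distance
\[
d_{TV}(F,G)=\sup_{A\in\mathcal B(\R)}|P(F\in A)-P(G\in A)|.
\]
Convergence in law is the same as convergence for $d_{FM}$ and, when the limit has no atom, for $d_{Kol}$. To reach $d_{TV}$, one usually needs to know that the laws are barely changed by small translations. For $h>0$ we therefore set
\[
\omega_F(h)=d_{TV}(F,F+h),\qquad q_F(h)=d_{Kol}(F,F+h)=\sup_{x\in\R}P(x<F\leq x+h).
\]
The second quantity is L\'evy's concentration function. One always has $q_F\leq\omega_F$, and rapidly oscillating densities show that there is no reverse inequality in general.

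\medskip

Three groups of results give conditions under which convergence in law upgrades to convergence in total variation. The oldest is Ibragimov's theorem \cite{Ib} (see also \cite{Reiss}), which says that this happens when the sequence and its limit have unimodal densities.

The second group deals with polynomials of degree at most $d$ under a log-concave measure, and rests on the Carbery-Wright inequality \cite{CW}. Nourdin and Poly showed that a nonconstant limit suffices, first in the Gaussian case \cite{NP1} and then for multilinear polynomials in independent copies of a Gamma or Beta variable with parameters at least one \cite{NP2}. Kosov \cite{K1} treated all log-concave measures and all polynomials, with the rate $d_{TV}=O(d_{FM}^{1/(d+1)})$; see also \cite{BKZ}. Kosov and Zhukova \cite{KZ2} have recently settled the vector-valued case.

The third group keeps independence and replaces log-concavity by some uniform regularity of the variables. The invariance principles of \cite{NP3,BC,KZ1} use a Doeblin-type condition, moment bounds and small influences. In \cite[Theorem 1.6]{K2}, the densities have uniformly bounded variation and the estimates depend on the coefficients of highest degree. Small ball estimates of the same type for bounded densities are in \cite{K3}.

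\medskip

In \cite{NP2}, Ibragimov's theorem is quoted as a precedent from a different framework. Yet all the variables considered there are unimodal. This suggests the following question: {\it is the unimodality of the variables, with no other assumption on their laws, already enough?} Ibragimov's theorem does not answer it, since even a sum of two independent unimodal variables need not be unimodal. We shall see that the answer is yes, up to a single possible atom.

Recall that a law is {\it unimodal}, with mode $a$, if its distribution function is convex on $(-\infty,a)$ and concave on $(a,\infty)$. An atom at $a$ is allowed. Let $\Ud$ be the class of all random variables
\[
F=Q(X_1,\ldots,X_m),
\]
where $m\geq1$, $Q\in\R[x_1,\ldots,x_m]$ has degree at most $d$, and $X_1,\ldots,X_m$ are independent and unimodal. The $X_i$ need not be integrable or identically distributed. Along a sequence in $\Ud$, everything but $d$ may change.

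\begin{theorem}\label{Main}
Fix $d\geq1$, and let $F_n\in\Ud$ converge in law to $F_\infty$. Then the law of $F_\infty$ has the form $\pi\delta_{x_0}+\nu$, where $\pi\in[0,1]$, $x_0\in\R$ and $\nu$ is absolutely continuous. Moreover,
\begin{equation}\label{limsup}
\limsup_{n\to\infty}d_{TV}(F_n,F_\infty)\leq\pi.
\end{equation}
In particular, if $F_\infty$ has no atom, then it has a density and $d_{TV}(F_n,F_\infty)\to0$.
\end{theorem}

The atom can occur. The sum of $n$ independent variables with density $(n^2-n)\one_{[0,n^{-2}]}+n^{-1}\one_{[0,1]}$ converges to a compound Poisson law with $\pi=1/e$, and (\ref{limsup}) is then an equality. Also, one cannot allow two modes. If $X_{n,1},\ldots,X_{n,n}$ are independent with law $\beta(1/n,1/n)$, then $\sum_i3^{-i}X_{n,i}$ converges to a singular continuous law.

Our second result is quantitative. For a unimodal density one has $\omega_F=q_F$. A weak form of this identity holds throughout $\Ud$, with no normalization.

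\begin{theorem}\label{Quant}
For each $d\geq2$ there is a constant $C_d$, depending only on $d$, such that the following holds for every $F\in\Ud$.
\begin{enumerate}
\item[(1)] For all $h>0$,
\begin{equation}\label{reverse}
\omega_F(h)\leq C_d\,q_F(h)^{1/d}.
\end{equation}
\item[(2)] If $G$ is a limit in law of elements of $\Ud$ and has a density bounded by $M\geq1$, then
\[
d_{TV}(F,G)\leq C_d\,\big(M\,d_{FM}(F,G)\big)^{\frac1{d+1}}.
\]
\end{enumerate}
The exponent $1/d$ in (\ref{reverse}) cannot be replaced by any number larger than $1/(d-1)$.
\end{theorem}

One may take $G\sim N(0,1)$ in (2). Thus any normal approximation bound in $d_{FM}$ for an element of $\Ud$ gives one in total variation. We do not know the best exponent in (\ref{reverse}), beyond the fact that it lies in $[1/d,1/(d-1)]$.

Our last result returns to independent copies of one variable. It covers the Gamma and Beta laws left out of \cite{NP2}, whose densities are unbounded.

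\begin{theorem}\label{Sharp}
Fix integers $1\leq k\leq d$ and a number $0<r\leq1$. Assume that the law of $X$ is a finite mixture of unimodal laws, that $E[X^{2d}]<\infty$ and that $\sup_{h>0}h^{-r}q_X(h)<\infty$. Let $\theta>0$ satisfy one of the two conditions
\begin{enumerate}
\item[(1)] $\theta=r/d$;
\item[(2)] $\theta\leq1/d$ and $\theta<r/k$.
\end{enumerate}
Let $F=Q(X_1,\ldots,X_m)$, where the $X_i$ are independent copies of $X$ and $Q$ is a nonconstant polynomial of degree at most $d$, and of degree at most $k$ in each variable. Then
\begin{equation}\label{besov}
q_F(h)\leq\omega_F(h)\leq C\left(\frac h{\sqrt{\Var F}}\right)^{\theta},\qquad h>0,
\end{equation}
where $C$ depends only on $d,k,r,\theta$ and the law of $X$. If a sequence $F_n$ of such variables converges in law to a nonconstant $F_\infty$, then $F_\infty$ has a density and
\begin{equation}\label{rate}
d_{TV}(F_n,F_\infty)=O\big(d_{FM}(F_n,F_\infty)^{\frac\theta{1+\theta}}\big).
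\end{equation}
\end{theorem}

The theorem applies to $\Gamma(a,1)$ with $r=\min(1,a)$, and to $\beta(a,b)$ with $r=\min(1,a,b)$, for all $a,b>0$. For these laws we check in Section 5 that (\ref{besov}) fails when $\theta>\min(r/k,1/d)$, so that this number is the critical exponent. For general polynomials ($k=d$) it is attained and, when $r<1$, the resulting exponent $r/(d+r)$ in (\ref{rate}) is optimal as well. For multilinear polynomials ($k=1$), the Gaussian exponent $1/d$ persists for all $r>1/d$, well beyond the log-concave range, and is lost for $r<1/d$. We do not treat the endpoint $\theta=r/k$ when $k<d$.

\medskip

The proofs have three ingredients.
\begin{enumerate}
\item[(a)] By Khinchin's representation, a vector with independent unimodal coordinates is uniformly distributed on a random box. On each box, Kosov's inequality bounds $\omega$ in terms of the variance of $Q$ on that box. A reduction to the cube is also used in \cite{K2}. Here the difficulty is that our assumptions give no lower bound on this variance.
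\item[(b)] All the boxes have a corner at the vector of modes. We deduce that $Q$ takes nearly {\it the same} value on most of the boxes where it is nearly constant. Such boxes therefore force the law of $F$ to concentrate, and they create at most one atom in the limit. This is the main new step. It uses an extension of Marton's coupling inequality \cite{Marton} from single coordinates to sets of coordinates.
\item[(c)] For Theorem \ref{Sharp}, we show that bounds on negative moments of a conditional variance pass from one variable to any number of variables.
\end{enumerate}

Section 2 develops these three tools. Theorems \ref{Main}, \ref{Quant} and \ref{Sharp} are proved in Sections 3, 4 and 5 respectively.

\section{Preliminaries}

Unless otherwise stated, $C$ and $c$ are positive constants that depend only on $d$ and may change from line to line.

\subsection{Random boxes and Kosov's inequality}\label{boxes}

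Let $F=Q(X_1,\ldots,X_m)\in\Ud$. A translation of the variables changes neither the degree of $Q$ nor its degree in each variable, so we may assume that all the modes are $0$. By Khinchin's theorem (see \cite[Chapter 1]{DJ}), a law is unimodal with mode $0$ if and only if it is the law of the product of a uniform variable on $[0,1]$ and an independent variable. We may thus write
\[
X_i=U_iY_i,\qquad 1\leq i\leq m,
\]
where the $U_i$ are uniform on $[0,1]$ and the $2m$ variables $U_i,Y_i$ are independent. Let $\mu$ be the law of $Y=(Y_1,\ldots,Y_m)$; it is a product measure. Writing $uy=(u_1y_1,\ldots,u_my_m)$, we set
\[
g(y)=E[Q(Uy)],\qquad\sigma(y)=\sqrt{\Var Q(Uy)},\qquad y\in\R^m.
\]

Let $L_0=1,L_1,L_2,\ldots$ be the orthonormal Legendre polynomials on $[0,1]$, and put $L_\alpha(u)=\prod_iL_{\alpha_i}(u_i)$ for a multi-index $\alpha$. We can expand
\begin{equation}\label{legendre}
Q(uy)=\sum_{|\alpha|\leq d}c_\alpha(y)L_\alpha(u),\qquad g=c_0,\qquad\sigma^2=\sum_{\alpha\neq0}c_\alpha^2.
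\end{equation}
Since $L_j(0)^2=2j+1\leq3^j$, we have $|L_\alpha(0)|\leq3^{d/2}$ for $|\alpha|\leq d$.

The following result is \cite[Corollary 5.2]{K1}, in the numbering of the arXiv version. We use it only for the uniform law on $[0,1]^m$.

\begin{theorem}[Kosov]\label{kosov}
Let $Z$ be a log-concave random vector in $\R^m$, and let $R$ be a polynomial of degree at most $d$. Then, for all $h>0$,
\[
(\Var R(Z))^{\frac1{2d}}\,\omega_{R(Z)}(h)\leq C\,h^{\frac1d},
\]
where $C$ depends only on $d$.
\end{theorem}

Applying it conditionally on $Y$ we get, for every Borel set $A$,
\begin{equation}\label{cond}
\big|P(F\in A\,|\,Y)-P(F+h\in A\,|\,Y)\big|\leq C\min\big(1,(h/\sigma(Y))^{1/d}\big),
\end{equation}
where the minimum is $1$ if $\sigma(Y)=0$. Hence
\begin{equation}\label{mixture}
\omega_F(h)\leq C\int\min\big(1,(h/\sigma)^{1/d}\big)d\mu
=\frac Cd\int_1^\infty\mu\{\sigma\leq hu\}\,\frac{du}{u^{1+1/d}}.
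\end{equation}

We also record two standard facts, valid for arbitrary random variables. First, $d_{TV}$ is lower semicontinuous for convergence in law, so $\omega_{F_\infty}(h)\leq\liminf\omega_{F_n}(h)$ when $F_n\to F_\infty$ in law. Second, for $0<h\leq1$,
\begin{equation}\label{smoothing}
d_{TV}(F,G)\leq\sup_{0<u\leq h}\omega_F(u)+\sup_{0<u\leq h}\omega_G(u)+\frac1h\,d_{FM}(F,G).
\end{equation}
Indeed, let $U_0$ be an independent uniform variable on $[0,1]$. The first two terms bound $d_{TV}(F,F+hU_0)$ and $d_{TV}(G,G+hU_0)$. The third bounds $d_{TV}(F+hU_0,G+hU_0)$, because $x\mapsto P(x+hU_0\in A)$ is bounded by $1$ and $(1/h)$-Lipschitz.

\subsection{A coupling inequality of higher order}

For $j=1$, the next proposition is, up to constants, the inequality that Marton \cite{Marton} used to recover Talagrand's convex distance inequality \cite{Tal}. We use her coordinate-by-coordinate coupling. The supermartingale in Step 3 comes from the classical theory of Hellinger processes \cite[Chapter IV]{JS}.

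\begin{proposition}\label{coupling}
Let $\mu=\mu_1\otimes\cdots\otimes\mu_m$ be a product probability measure on $\R^m$, and let $A,B$ be Borel sets of measure at least $p>0$. There exist random vectors $V\sim\mu(\cdot\,|A)$ and $W\sim\mu(\cdot\,|B)$ such that the set $\Delta=\{i:V_i\neq W_i\}$ satisfies, for every $j\geq1$,
\[
\sum_{S\subset\{1,\ldots,m\},\,|S|=j}E\big[P(S\subset\Delta\,|\,V)^2+P(S\subset\Delta\,|\,W)^2\big]\leq C_j\log^j(e/p).
\]
The constant $C_j$ depends only on $j$.
\end{proposition}
{\it Proof}. We write $v_{<i}=(v_1,\ldots,v_{i-1})$ and proceed in three steps.

\medskip
{\bf Step 1: construction}. Factor the densities of the two conditioned measures as
\[
\frac{\one_A(v)}{\mu(A)}=\prod_if_i(v_{<i},v_i),\qquad
\frac{\one_B(w)}{\mu(B)}=\prod_i\tilde f_i(w_{<i},w_i)\qquad\mu\text{-a.e.},
\]
where $f_i(v_{<i},\cdot)$ and $\tilde f_i(w_{<i},\cdot)$ are probability densities with respect to $\mu_i$. Suppose that $V_{<i}$ and $W_{<i}$ have been drawn, and let $\mathcal F_{i-1}$ be the $\sigma$-field they generate. Put $\varphi_i=f_i(V_{<i},\cdot)$ and $\psi_i=\tilde f_i(W_{<i},\cdot)$. We draw $(V_i,W_i)$ from the maximal coupling of $\varphi_i\mu_i$ and $\psi_i\mu_i$. That is, we place the measure $\min(\varphi_i,\psi_i)\mu_i$ on the diagonal, and distribute the remaining mass proportionally to $(\varphi_i-\psi_i)_+\mu_i\otimes(\psi_i-\varphi_i)_+\mu_i$.

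The vectors $V$ and $W$ have the required laws. The construction is symmetric, so it is enough to bound the terms conditioned on $V$. The joint law has the form
\[
\prod_if_i(v_{<i},v_i)\,\mu_i(dv_i)\,\Theta_i(v_{<i},v_i,w_{<i};dw_i)
\]
for some Markov kernels $\Theta_i$. As the $f_i$ do not involve $w$, the law of $W$ given the {\it whole} vector $V$ is the product of these kernels. In particular,
\begin{equation}\label{rho}
P(i\in\Delta\,|\,V,W_{<i})=P(i\in\Delta\,|\,\mathcal F_{i-1},V_i)=\rho_i,
\qquad\rho_i=\Big(1-\frac{\psi_i(V_i)}{\varphi_i(V_i)}\Big)_+.
\end{equation}

\medskip
{\bf Step 2}. Set $\xi_i=\rho_i\one_{\{i\in\Delta\}}\in[0,1]$ and $\Xi=\sum_i\xi_i$. We claim that
\begin{equation}\label{Xi}
\sum_{|S|=j}E\big[P(S\subset\Delta\,|\,V)^2\big]\leq E[\Xi^j].
\end{equation}
Almost surely, $\rho_i>0$ on $\{i\in\Delta\}$. With the convention $0/0=0$, successive applications of (\ref{rho}), starting from the largest element of $S$, give
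\[
E\Big[\prod_{i\in S}\frac{\one_{\{i\in\Delta\}}}{\rho_i}\,\Big|\,V\Big]\leq1.
\]
The Cauchy-Schwarz inequality then yields $P(S\subset\Delta\,|\,V)^2\leq E[\prod_{i\in S}\xi_i\,|\,V]$. Taking expectations and summing over $S$ proves (\ref{Xi}).

\medskip
{\bf Step 3}. We claim that, with $\lambda=\log(33/32)$,
\begin{equation}\label{expmom}
E[e^{\lambda\Xi/2}]\leq p^{-1/4}.
\end{equation}
Introduce the $\mathcal F_{i-1}$-measurable variables
\[
\tau_i=1-\int\sqrt{\varphi_i}\,d\mu_i=\frac12\int(\sqrt{\varphi_i}-1)^2d\mu_i,
\]
and put $\tau=\sum_i\tau_i$. Define $\tilde\tau_i$ and $\tilde\tau$ in the same way from the $\psi_i$. We have
\[
E[\varphi_i(V_i)^{-1/2}\,|\,\mathcal F_{i-1}]=1-\tau_i\leq e^{-\tau_i},
\]
so $E[e^\tau\prod_i\varphi_i(V_i)^{-1/2}]\leq1$. But $\prod_i\varphi_i(V_i)=1/\mu(A)$ almost surely. Therefore $E[e^\tau]\leq p^{-1/2}$, and likewise $E[e^{\tilde\tau}]\leq p^{-1/2}$.

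Next, by (\ref{rho}),
\[
E[\xi_i\,|\,\mathcal F_{i-1}]=\int_{\{\varphi_i>\psi_i\}}\frac{(\varphi_i-\psi_i)^2}{\varphi_i}\,d\mu_i
\leq4\int(\sqrt{\varphi_i}-\sqrt{\psi_i})^2d\mu_i\leq16(\tau_i+\tilde\tau_i).
\]
Since $e^{\lambda\xi_i}\leq1+\xi_i/32$, we get $E[e^{\lambda\xi_i}\,|\,\mathcal F_{i-1}]\leq e^{(\tau_i+\tilde\tau_i)/2}$, and hence $E[e^{\lambda\Xi-(\tau+\tilde\tau)/2}]\leq1$. By H\"older's inequality,
\[
E[e^{\lambda\Xi/2}]\leq E[e^{\lambda\Xi-(\tau+\tilde\tau)/2}]^{1/2}\,E[e^\tau]^{1/4}\,E[e^{\tilde\tau}]^{1/4}\leq p^{-1/4},
\]
which is (\ref{expmom}). It follows that $P(\Xi>u)\leq\min(1,p^{-1/4}e^{-\lambda u/2})$, so $E[\Xi^j]\leq C_j\log^j(e/p)$. In view of (\ref{Xi}), the proposition is proved.
\qed

\subsection{Boxes of small variance}

\begin{proposition}\label{key}
Let $F\in\Ud$, with $g,\sigma,\mu$ as in Section \ref{boxes}, and let $t>0$. For every $0<\e\leq1$ there is an interval $I$ such that
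\begin{equation}\label{interval}
|I|\leq C\,t\log^{d/2}(e/\e)\qquad\text{and}\qquad\mu\{\sigma\leq t,\ g\notin I\}\leq2\e.
\end{equation}
Moreover,
\begin{equation}\label{smallvar}
\mu\{\sigma\leq t\}\leq C\,q_F(t)\log^{d/2}\big(e/q_F(t)\big).
\end{equation}
\end{proposition}
{\it Proof}. {\bf Step 1}. Let $A,B\subset\{\sigma\leq t\}$ have measure at least $\e$, and let $V,W,\Delta$ be given by Proposition \ref{coupling}. We claim that
\begin{equation}\label{close}
E|g(V)-g(W)|\leq C\,t\log^{d/2}(e/\e).
\end{equation}
For $D\subset\{1,\ldots,m\}$, let $y^D$ be the vector obtained from $y$ by setting the coordinates in $D$ to zero. Then $uy^D=u^Dy$. Moreover, $E[L_\alpha(U^D)]$ equals $L_\alpha(0)$ if $\supp\alpha\subset D$, and vanishes otherwise. So (\ref{legendre}) gives
\[
g(y^D)-g(y)=\sum_{\alpha\neq0,\ \supp\alpha\subset D}c_\alpha(y)L_\alpha(0).
\]
A given set is the support of at most $2^d$ multi-indices with $|\alpha|\leq d$. Using the Cauchy-Schwarz inequality and $\sigma(V)\leq t$, we obtain
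\begin{align*}
E|g(V^\Delta)-g(V)|&\leq3^{d/2}\sum_{0<|\alpha|\leq d}E\big[|c_\alpha(V)|\,P(\supp\alpha\subset\Delta\,|\,V)\big]\\
&\leq6^{d/2}\,t\,\Big(\sum_{1\leq|S|\leq d}E\big[P(S\subset\Delta\,|\,V)^2\big]\Big)^{1/2}
\leq C\,t\log^{d/2}(e/\e).
\end{align*}
The same bound holds for $W$. Since $V^\Delta=W^\Delta$, this proves (\ref{close}).

\medskip
{\bf Step 2}. We prove (\ref{interval}). We may assume that $\mu\{\sigma\leq t\}>2\e$. Let $a$ be the smallest number and $b$ the largest number such that the sets
\[
A=\{\sigma\leq t,\ g\leq a\},\qquad B=\{\sigma\leq t,\ g\geq b\}
\]
have measure at least $\e$. Then $\{\sigma\leq t,\ g<a\}$ and $\{\sigma\leq t,\ g>b\}$ have measure at most $\e$, and in particular $a\leq b$. In Step 1 we have $g(W)-g(V)\geq b-a$ almost surely, so $I=[a,b]$ satisfies (\ref{interval}).

\medskip
{\bf Step 3}. We prove (\ref{smallvar}). Put $p=\mu\{\sigma\leq t\}$; we may assume that $p>q_F(t)$. Take $I$ as above with $\e=p/4$, so that $\mu\{\sigma\leq t,\ g\in I\}\geq p/2$. Chebyshev's inequality, applied conditionally on $Y$, gives
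\[
P(F\in I+[-2t,2t])\geq3p/8.
\]
This interval is covered by $C\log^{d/2}(e/p)$ intervals of the form $(x,x+t]$. Hence $p\leq C\,q_F(t)\log^{d/2}(e/p)$, and (\ref{smallvar}) follows because $p>q_F(t)$.
\qed

\subsection{Negative moments of a conditional variance}

This subsection is needed only for Theorem \ref{Sharp}. The argument is in the spirit of Borell's reverse hypercontractivity \cite{Borell}. As in the hypercontraction method \cite{KS}, the induction works because we allow vector coefficients. For a variable $Z$ with values in a Hilbert space we write $\Var Z=E|Z-E[Z]|^2$. We agree that $0^{-s}=\infty$ for $s>0$.

\begin{proposition}\label{tensor}
Let $0<s\leq1$, $C_0\geq1$ and $1\leq k\leq d$. Let $(X_1,T_1),\ldots,(X_m,T_m)$ be independent pairs of real random variables with $E[X_i^{2k}]<\infty$. For a polynomial $f$ in one variable, of degree at most $k$ and with coefficients in a real Hilbert space, set
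\[
v=\Var f(X_i),\qquad\bar f=E[f(X_i)\,|\,T_i],\qquad w=\Var(f(X_i)\,|\,T_i).
\]
Assume that, for all $i$ and all such $f$ with $v>0$,
\begin{equation}\label{hyp}
E[w^{-s/2}]\leq C_0\,v^{-s/2}\qquad\text{and}\qquad|\bar f-E[\bar f]|^2\leq C_0(v+w)\quad\text{a.s.}
\end{equation}
Let $F=Q(X_1,\ldots,X_m)$, where $Q$ has degree at most $d$, and degree at most $k$ in each variable. Then, with $T=(T_1,\ldots,T_m)$,
\[
E\big[\Var(F\,|\,T)^{-s/2}\big]\leq C\,(\Var F)^{-s/2},
\]
where $C$ depends only on $s$, $C_0$ and $d$.
\end{proposition}
{\it Proof}. {\bf Step 1}. We claim that there is $K\geq1$, depending only on $s$ and $C_0$, such that for all $i$, all $f$ as above and every orthogonal projection $\Pi$,
\begin{equation}\label{onedim}
E\big[(|\Pi\bar f|^2+Kw)^{-s/2}\big]\leq\big(|\Pi E[\bar f]|^2+v\big)^{-s/2}.
\end{equation}
There is equality if $v=0$, so let $v>0$. Put $Z=\Pi\bar f$ and $a=E[Z]$. By homogeneity we may assume that $|a|^2+v=1$. Note that $E|Z-a|^2\leq v$ and $E|Z|^2\leq1$. Let $v_0\in(0,1/(6C_0)]$ be a constant to be fixed below.

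Suppose first that $v\leq v_0$. By (\ref{hyp}), $1-v=|a|^2\leq2|Z|^2+2C_0(v+w)$, so $|Z|^2+C_0w\geq1/4$. With $R=\max(|Z|^2,1/4)$ and $K\geq C_0$, we thus have
\[
|Z|^2+Kw\geq R+(K-C_0)w.
\]
The function $\Phi(z)=\max(|z|^2,1/4)^{-s/2}$ is bounded by $2$. Since $|a|^2\geq5/6$, its first two derivatives are bounded by absolute constants on the ball of centre $a$ and radius $1/4$. Hence
\[
\Phi(z)\leq\Phi(a)+\langle\nabla\Phi(a),z-a\rangle+C|z-a|^2\qquad\text{for all }z,
\]
with $C$ absolute. Taking expectations, $E[R^{-s/2}]\leq(1-v)^{-s/2}+Cv\leq1+C_1v$, with $C_1$ absolute.

Put $c_1=(4C_0)^{-2/s}$. By Markov's inequality and (\ref{hyp}), the event $\{R\leq4,\ w\geq c_1v\}$ has probability at least $1/2$. For $R\leq4$ and $x\geq0$, convexity gives
\[
R^{-s/2}-(R+x)^{-s/2}\geq4^{-s/2}-(4+x)^{-s/2}\geq2c_2\min(1,x),
\]
where $c_2>0$ depends only on $s$. The left side of (\ref{onedim}) is therefore at most
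\[
1+C_1v-c_2\min\big(1,(K-C_0)c_1v\big).
\]
This is at most $1$ if we fix $v_0\leq c_2/C_1$ and take $K\geq C_0+C_1/(c_1c_2)$.

If instead $v>v_0$, the left side of (\ref{onedim}) is at most $C_0(Kv_0)^{-s/2}$ by (\ref{hyp}). This too is at most $1$ for $K$ large, and the claim is proved.

\medskip
{\bf Step 2}. Given $T$, the $X_i$ are independent. Let $E_i$ denote integration in $x_i$ against the law of $X_i$ given $T_i$. Let $f:\R^m\to H$ be a polynomial of degree at most $k$ in each variable, with values in a Hilbert space $H$, and let $\Pi$ be an orthogonal projection of $H$. Write $\mathbf X=(X_1,\ldots,X_m)$. Consider the conditional Hoeffding components
\[
f_S=\prod_{i\in S}({\rm Id}-E_i)\prod_{i\notin S}E_i\,f,\qquad S\subset\{1,\ldots,m\},
\]
and set
\[
\mathcal N_m(f,\Pi)=|\Pi f_\emptyset|^2+\sum_{S\neq\emptyset}K^{|S|}\,E\big[|f_S(\mathbf X)|^2\,\big|\,T\big].
\]
We show by induction on $m$ that, for all $H$, $f$ and $\Pi$,
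\begin{equation}\label{induct}
E\big[\mathcal N_m(f,\Pi)^{-s/2}\big]\leq\big(|\Pi E[f(\mathbf X)]|^2+\Var f(\mathbf X)\big)^{-s/2}.
\end{equation}

The case $m=1$ is (\ref{onedim}). For $m\geq2$, fix $T_{<m}$. For $x\in\R$, let $f'_S(\cdot,x)$, $S\subset\{1,\ldots,m-1\}$, be the components of $f(\cdot,x)$. Then $\tilde f(x)=(K^{|S|/2}f'_S(\cdot,x))_S$ is a polynomial of degree at most $k$ in $x$, with values in
\[
H\oplus\bigoplus_{S\neq\emptyset}L^2\big({\rm law}(X_{<m}\,|\,T_{<m});H\big).
\]
Put $\tilde\Pi=\Pi\oplus{\rm Id}$. Since $f_S=E_mf'_S$ and $f_{S\cup\{m\}}=({\rm Id}-E_m)f'_S$, we have
\[
\mathcal N_m(f,\Pi)=\big|\tilde\Pi E[\tilde f(X_m)\,|\,T_m]\big|^2+K\Var(\tilde f(X_m)\,|\,T_m).
\]
By (\ref{onedim}), the integral of $\mathcal N_m(f,\Pi)^{-s/2}$ with respect to $T_m$ is at most
\begin{equation}\label{bracket}
\big(|\tilde\Pi E[\tilde f(X_m)]|^2+\Var\tilde f(X_m)\big)^{-s/2}.
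\end{equation}

Now let $H^*=L^2({\rm law}(X_m);H)$ and $f^*(x_{<m})=f(x_{<m},\cdot)\in H^*$. The formula $\Pi^*\phi=\phi-E[\phi(X_m)]+\Pi E[\phi(X_m)]$ defines an orthogonal projection of $H^*$, and
\[
|\Pi^*\phi|^2=|\Pi E[\phi(X_m)]|^2+\Var\phi(X_m).
\]
Hence (\ref{bracket}) equals $\mathcal N_{m-1}(f^*,\Pi^*)^{-s/2}$. By the law of total variance,
\[
|\Pi^*E[f^*(X_{<m})]|^2+\Var f^*(X_{<m})=|\Pi E[f(\mathbf X)]|^2+\Var f(\mathbf X).
\]
So the induction hypothesis, applied to $(f^*,\Pi^*)$, gives (\ref{induct}).

\medskip
{\bf Step 3}. Take $H=\R$, $f=Q$ and $\Pi=0$. Each monomial of $Q$ involves at most $d$ variables, so $Q_S=0$ when $|S|>d$. By the conditional orthogonality of the components, $\mathcal N_m(Q,0)\leq K^d\Var(F\,|\,T)$. The proposition now follows from (\ref{induct}), with $C=K^{ds/2}$.
\qed

\section{Proof of Theorem \ref{Main}}

A law can be written as $\pi\delta_{x_0}+\nu$, with $\nu$ absolutely continuous, for at most one value of $\pi$. It is therefore enough to show that every subsequence has a further subsequence along which the conclusions hold, and we extract subsequences freely. Represent each $F_n$ as in Section \ref{boxes}, and write $\sigma_n$ for the corresponding random variable $\sigma(Y)$.

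\medskip
{\bf Step 1}. We split the law of $F_n$ in two parts. We may assume that $\sigma_n$ converges in law, in the compact space $[0,\infty]$, to some $\sigma_\infty$. Set $\pi=P(\sigma_\infty=0)$. We have $P(\sigma_n\leq t)\to P(\sigma_\infty\leq t)$ for all but countably many $t>0$. A diagonal argument thus provides numbers $t_n>0$ with
\[
t_n\to0\qquad\text{and}\qquad P(\sigma_n\leq t_n)\to\pi.
\]
Define
\[
\eta_n=P(F_n\in\cdot\,,\ \sigma_n\leq t_n),\qquad\nu_n=P(F_n\in\cdot\,,\ \sigma_n>t_n).
\]
Both sequences are tight, so we may assume that they converge weakly to measures $\eta$ and $\nu$. Then $\eta(\R)=\pi$, and $\eta+\nu$ is the law of $F_\infty$.

\medskip
{\bf Step 2}. We claim that $\eta=\pi\delta_{x_0}$ for some $x_0$. Suppose not. Then there are $\e\in(0,1)$ and two open intervals $O_1,O_2$, at positive distance from each other, with $\eta(O_1),\eta(O_2)>3\e$. For large $n$ we also have $\eta_n(O_1),\eta_n(O_2)>3\e$.

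Let $I_n$ be the interval given by (\ref{interval}) for $F_n$, $t_n$ and $\e$, and put $J_n=I_n+[-t_n/\sqrt\e,t_n/\sqrt\e]$. By (\ref{interval}) and the conditional Chebyshev inequality, $\eta_n(\R\setminus J_n)\leq3\e$. So $J_n$ meets both $O_1$ and $O_2$ for large $n$. This is impossible, since $|J_n|\to0$.

\medskip
{\bf Step 3}. We claim that $\nu$ is absolutely continuous and that $\|\nu_n-\nu\|\to0$, where $\|\cdot\|$ is the total variation norm. For $h>0$, let $\kappa_h$ be a continuous probability density supported in $[0,h]$. Put $\chi_h(x)=\min(1,(h/x)^{1/d})$, a continuous function on $[0,\infty]$. As soon as $t_n\leq h$, (\ref{cond}) gives
\[
\|\nu_n-\nu_n*\kappa_h\|\leq C\,E\big[\chi_h(\sigma_n)\one_{\{\sigma_n>t_n\}}\big]
=C\big(E[\chi_h(\sigma_n)]-P(\sigma_n\leq t_n)\big).
\]
As $n\to\infty$, the right side tends to
\[
\zeta(h)=C\,E\big[\chi_h(\sigma_\infty)\one_{\{\sigma_\infty>0\}}\big],
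\]
and $\zeta(h)\to0$ as $h\to0$ by dominated convergence. By lower semicontinuity, $\|\nu-\nu*\kappa_h\|\leq\zeta(h)$. Thus $\nu$ is a limit in norm of absolutely continuous measures, and is itself absolutely continuous.

For fixed $h$, the densities $\nu_n*\kappa_h$ converge pointwise to $\nu*\kappa_h$, and their integrals converge to $\nu(\R)$. By Scheff\'e's lemma they converge in $L^1$. Hence $\limsup_n\|\nu_n-\nu\|\leq2\zeta(h)$, and we let $h\to0$.

\medskip
{\bf Step 4: conclusion}. By Steps 2 and 3, the law of $F_\infty$ has the stated form. For every Borel set $A$,
\[
|P(F_n\in A)-P(F_\infty\in A)|\leq\|\nu_n-\nu\|+\max\big(\eta_n(\R),\pi\big).
\]
The right side tends to $\pi$, which proves (\ref{limsup}).
\qed

\section{Proof of Theorem \ref{Quant}}

{\bf Step 1}. We prove (1). By (\ref{smallvar}),
\begin{equation}\label{threequarters}
\mu\{\sigma\leq t\}\leq C\,q_F(t)^{3/4},\qquad t>0.
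\end{equation}
Since $1/d<3/4$, a change of variable gives
\begin{equation}\label{integral}
\int_0^\infty\min(1,xu)^{3/4}\,\frac{du}{u^{1+1/d}}=C\,x^{1/d},\qquad x>0.
\end{equation}
For $u\geq1$ we have $q_F(hu)\leq\min(1,2u\,q_F(h))$. Inserting (\ref{threequarters}) in (\ref{mixture}) and using (\ref{integral}), we obtain (\ref{reverse}).

\medskip
{\bf Step 2}. We prove (2). Let $G_n\in\Ud$ converge in law to $G$. As $G$ has no atom, $d_{Kol}(G_n,G)\to0$, so $q_{G_n}(h)\to q_G(h)\leq Mh$. By Step 1 and lower semicontinuity, $\omega_G(h)\leq C(Mh)^{1/d}$.

Put $\delta=d_{FM}(F,G)$; we may assume that $0<M\delta\leq1$. Approximating indicators of half-lines by $(1/\ell)$-Lipschitz functions gives $d_{Kol}(F,G)\leq\delta/\ell+M\ell$ for $0<\ell\leq1$. Taking $\ell=\sqrt{\delta/M}$, we deduce that
\[
q_F(t)\leq\min(1,Mt)+4\sqrt{M\delta}.
\]
Then (\ref{mixture}), (\ref{threequarters}) and (\ref{integral}) give $\omega_F(h)\leq C(Mh)^{1/d}+C(M\delta)^{3/8}$. By (\ref{smoothing}),
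\[
d_{TV}(F,G)\leq C(Mh)^{1/d}+C(M\delta)^{3/8}+\delta/h,\qquad0<h\leq1.
\]
We choose $h=(M\delta)^{d/(d+1)}/M$. Since $3/8\geq1/(d+1)$, this proves (2).

\medskip
{\bf Step 3}. We show that no exponent larger than $\gamma=1/(d-1)$ is possible in (\ref{reverse}). For $d=2$, take $F$ uniform on $[0,1]$, so that $\omega_F(h)=q_F(h)=h$ for $h\leq1$. Let now $d\geq3$, so that $\gamma\leq1/2$. It suffices to find, for each $m\geq2$, some $F\in\Ud$ such that, with $h=1/(2m)$,
\begin{equation}\label{example}
q_F(h)\leq5/m\qquad\text{and}\qquad\omega_F(h)\geq c\,m^{-\gamma}-1/m.
\end{equation}

Let $X_0$ be uniform on $[0,1]$. For $1\leq i\leq m$, let $X_i=U_iY_i$ with $U_i$ uniform on $[0,1]$ and $Y_i$ Bernoulli of parameter $1/m$, all these variables being independent. Put $b_i=2+i/m$ and
\[
F=X_0+\sum_{i=1}^m(b_i-X_0)\big(1-(1-X_i)^{d-1}\big)+\Lambda\sum_{1\leq i<j\leq m}X_iX_j.
\]
There are three cases.

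If all the $Y_i$ vanish, then $F=X_0\in[0,1]$.

Let $\Omega_*$ be the event that at least two of the $Y_i$ equal $1$. On $\Omega_*$ the last sum has an atomless law, while the other terms of $F$ add up to a number in $[0,3m+1]$. We can therefore fix $\Lambda$ so large that $P(\Omega_*\cap\{F\in J\})\leq1/m$ for every interval $J$ of length at most $2$.

Finally, let $\Omega_i$ be the event that only $Y_i$ equals $1$. Its probability lies between $1/(em)$ and $1/m$. On $\Omega_i$ we have
\[
F=b_i-Z_i,\qquad Z_i=(b_i-X_0)(1-U_i)^{d-1}.
\]
Since $1\leq b_i-X_0\leq3$, the density of $Z_i$ is nonincreasing on $(0,\infty)$ and at most $\gamma z^{\gamma-1}\one_{(0,3]}(z)$. Moreover, $P(Z_i\leq z)=a_iz^\gamma$ for $0\leq z\leq1$, with $a_i\geq1/3$.

If $J$ is an interval of length $h$, the intervals $b_i-J$ are disjoint. Summing over the three cases,
\[
P(F\in J)\leq h+\frac1m+\frac1m\int_0^3\gamma z^{\gamma-1}dz\leq\frac5m.
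\]
This is the first half of (\ref{example}). For the second, take $A=\bigcup_{j=1}^m(b_j-h,b_j]$. Both $A$ and $A+h$ lie in $[2,4]$. For fixed $i$, the sequence $p_l=P(lh\leq Z_i<(l+1)h)$, $l\geq0$, is nonincreasing. Hence
\begin{align*}
P(F\in A\,|\,\Omega_i)-P(F\in A+h\,|\,\Omega_i)&=p_0-p_1+p_2-\cdots+p_{2i-2}\\
&\geq p_0-p_1=a_i(2-2^\gamma)h^\gamma.
\end{align*}
It follows that $\omega_F(h)\geq P(F\in A)-P(F\in A+h)\geq c\,m^{-\gamma}-1/m$.
\qed

\section{Proof of Theorem \ref{Sharp}}

In this section the constants may also depend on $k,r,\theta$ and the law of $X$. Write this law as a finite sum $\sum_lp_l\lambda_l$, with $p_l>0$ and $\lambda_l$ unimodal. Each $\lambda_l$ has a finite moment of order $2d$ and a concentration function bounded by $Ch^r$. In particular it has no atom.

In Steps 1 to 3 we prove (\ref{besov}) for independent variables $X_i$, each of which has one of the laws $\lambda_l$. We translate the modes to $0$, use the notation of Section \ref{boxes}, and normalize $\Var F=1$.

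\medskip
{\bf Step 1}. Let $Q$ have degree at most $j$ in each variable, where $1\leq j\leq d$. We claim that
\begin{equation}\label{negmom}
\int\sigma^{-s}d\mu\leq C_s\qquad\text{if }0<js<r,\text{ or if }js=r=1.
\end{equation}
We check (\ref{hyp}) with $T_i=Y_i$ and with $j$ in place of $k$. Since $|X_i|\leq|Y_i|$,
\begin{equation}\label{smallY}
P(|Y_i|\leq t)\leq P(|X_i|\leq t)\leq Ct^r.
\end{equation}
If $r=1$, we also have $E[\min(1/t,1/|Y_i|)]=P(|X_i|\leq t)/t\leq C$, so $E[1/|Y_i|]\leq C$. In both cases of (\ref{negmom}), therefore, $E[\min(1,|Y_i|)^{-js}]\leq C_s$.

Let $f(x)=\sum_{l=0}^jf_lx^l$ have coefficients in a Hilbert space. The covariance matrices of $(X_i,\ldots,X_i^j)$ and $(U_i,\ldots,U_i^j)$ are positive definite, and only finitely many different ones occur. With the notation of Proposition \ref{tensor}, it follows that
\[
v\leq C\sum_{l=1}^j|f_l|^2,\qquad w\geq c\sum_{l=1}^j|f_l|^2Y_i^{2l},\qquad
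|\bar f-f_0|^2=\Big|\sum_{l=1}^j\frac{f_lY_i^l}{l+1}\Big|^2\leq Cw.
\]
The first two bounds give $w\geq cv\min(1,|Y_i|)^{2j}$, and hence the first condition in (\ref{hyp}). The third gives $|E[\bar f]-f_0|^2\leq CE[w]\leq Cv$, and hence the second condition. Proposition \ref{tensor} now yields (\ref{negmom}).

\medskip
{\bf Step 2}. We claim that, for any $Q$ of degree at most $d$,
\begin{equation}\label{weak}
\mu\{\sigma\leq t\}\leq C\,t^{r/d},\qquad t>0.
\end{equation}
Write $Q=Q_0+Q_1$, where $Q_1=\sum_ia_ix_i^d$ and $Q_0$ has degree at most $d-1$ in each variable. Let $\sigma_0$ and $\sigma_1$ be the functions $\sigma$ associated with $Q_0$ and $Q_1$. In (\ref{legendre}), the coefficient of $L_d(u_i)$ is $a_iy_i^d\,E[U_i^dL_d(U_i)]$, and this expectation is not zero. Therefore
\begin{equation}\label{top}
\sigma(y)^2\geq c\sum_ia_i^2y_i^{2d}\geq c\,\sigma_1(y)^2,
\qquad\text{and so}\qquad\sigma_0\leq\sigma+\sigma_1\leq C\sigma.
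\end{equation}

One of $Q_0(X_1,\ldots,X_m)$ and $Q_1(X_1,\ldots,X_m)$ has variance at least $1/4$. If it is the first, then $d\geq2$. We apply (\ref{negmom}) to a multiple of $Q_0$, with $j=d-1$ and $s=r/d$. By (\ref{top}) we get $\int\sigma^{-r/d}d\mu\leq C$, and (\ref{weak}) follows from Markov's inequality.

If it is the second, then $a^2=\sum_ia_i^2\geq c$. Let $u>0$. By Markov's inequality and (\ref{smallY}), the event
\[
\sum_ia_i^2\one_{\{|Y_i|\leq u\}}>a^2/2
\]
has probability at most $Cu^r$. Outside this event, (\ref{top}) gives $\sigma(Y)\geq cu^d$. This again proves (\ref{weak}).

\medskip
{\bf Step 3}. We deduce that $\omega_F(h)\leq Ch^\theta$. For $\theta\leq1/d$ we have $\min(1,x^{1/d})\leq x^\theta$, so (\ref{mixture}) gives $\omega_F(h)\leq Ch^\theta\int\sigma^{-\theta}d\mu$. Under condition (2), we conclude by (\ref{negmom}) with $j=k$. Under condition (1) with $r=1$, we conclude by (\ref{negmom}) with $j=d$. Under condition (1) with $r<1$, we use (\ref{mixture}) and (\ref{weak}) instead:
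\[
\omega_F(h)\leq C\,h^{r/d}\int_1^\infty u^{(r-1)/d-1}du\leq C\,h^{r/d}.
\]

\medskip
{\bf Step 4}. We now let the $X_i$ be independent copies of $X$, and prove (\ref{besov}). Realize them through independent pairs $(X_i,T_i)$, where $P(T_i=l)=p_l$ and $X_i$ has law $\lambda_l$ given $T_i=l$. Applying Step 3 conditionally on $T$,
\[
\omega_F(h)\leq C\,h^\theta\,E\big[\Var(F\,|\,T)^{-\theta/2}\big].
\]
These pairs satisfy (\ref{hyp}) with $s=\theta$. Indeed, $w\geq cv$ by the positive definiteness used in Step 1, and $|\bar f-E[\bar f]|^2\leq v/\min_lp_l$. A second application of Proposition \ref{tensor} gives (\ref{besov}).

\medskip
{\bf Step 5: conclusion}. Let $F_n$ converge in law to a nonconstant $F_\infty$. We have $2\Var F_n=E[(F_n-F_n')^2]$, with $F_n'$ an independent copy of $F_n$, so Fatou's lemma gives $\liminf\Var F_n>0$. By (\ref{besov}) there is a constant $C'$, depending on the sequence, such that $\omega_{F_n}(h)\leq C'h^\theta$ for all large $n$ and all $h>0$. By lower semicontinuity, $\omega_{F_\infty}$ satisfies the same bound. Thus $F_\infty+hU_0$ converges to $F_\infty$ in total variation as $h\to0$, and $F_\infty$ has a density. Finally, (\ref{rate}) follows from (\ref{smoothing}) with $h=d_{FM}(F_n,F_\infty)^{1/(1+\theta)}$.
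\qed

\bigskip
\noindent{\bf Optimality for Gamma and Beta laws}. Let $X$ and $r$ be as in the comments following Theorem \ref{Sharp}. We justify the claims of optimality made there.

First, $\theta\leq1/d$ is necessary in (\ref{besov}), already for $k=1$. Let $\hat X_i$ be the standardized variables and let $N\sim N(0,1)$. It is classical \cite{RV} that, as $m\to\infty$, the multilinear polynomials
\[
j!\,m^{-j/2}\sum_{i_1<\cdots<i_j\leq m}\hat X_{i_1}\cdots\hat X_{i_j},\qquad0\leq j\leq d,
\]
converge jointly in law to the Hermite polynomials $H_j(N)$. A fixed linear combination of them converges to $N^d$. As in Step 5, (\ref{besov}) then implies $q_{N^d}(h)=O(h^\theta)$. But $q_{N^d}(h)\geq ch^{1/d}$ for $h\leq1$.

Next, let $r<1$. Replacing $X$ by $1-X$ in the Beta case if necessary, we have $X>0$ and $P(X\leq t)\geq ct^r$ for $t\leq1$. Hence $q_{X^k}(h)\geq ch^{r/k}$ for $h\leq1$, and $\theta\leq r/k$ is necessary too.

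Finally, still with $r<1$, put $G=X_1^d$, $Z=X_2-X_3$ and $G_h=G+hZ$ for $0<h\leq1$. Then
\[
d_{TV}(G_h,G)\geq P(G_h<0)\geq c\,h^{r/d}.
\]
If $\varphi$ is bounded and $1$-Lipschitz, the function $\Psi(u)=E[\varphi(G+u)]$ satisfies $|\Psi'(u)-\Psi'(0)|\leq2\omega_G(|u|)\leq C|u|^{r/d}$. Since $E[Z]=0$, we get $|E[\Psi(hZ)]-\Psi(0)|\leq Ch^{1+r/d}$, that is, $d_{FM}(G_h,G)\leq Ch^{1+r/d}$. Letting $h\to0$ shows that, for $k=d$, the exponent $r/(d+r)$ in (\ref{rate}) cannot be increased.

\end{document}
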